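# Q-HANKELING CONSTRAINS LOGARITHMIC CAPACITY, NOT HANKEL RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Q-Hankeling promotes low Hankel rank in a critic by penalizing the residuals of a jointly learned linear recurrence. We ask which value sequences this objective selects, and answer for interpolating critics, quadratic losses, and long trajectories. At order $r$ and weight $\lambda$, every global minimizer keeps a most energetic set of frequencies of *logarithmic capacity* at most $\lambda^{-1/(2r)}$. The error in this description is $O(\sqrt{\log r/r})$ uniformly in $\lambda$, and this rate is optimal. Hankel rank measures the *length* of that set, and the difference matters. For decreasing spectra, the limiting normalized rank is $\frac2\pi\arcsin\lambda^{-1/(2r)}$, so halving the rank takes a weight of about $2^r$. At any fixed weight, the effect of the penalty vanishes as the order grows. There are also value sequences of arbitrarily small normalized rank for which no choice of $(\lambda,r)$ denoises appreciably better than scalar shrinkage. Finally, we prove that weight decay on the recurrence coefficients replaces capacity by length and recovers optimal rank truncation.

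# 1 INTRODUCTION

Structural priors in reinforcement learning (RL) are usually imposed through surrogate losses. When a surrogate has trainable parameters of its own, those parameters are optimized to make the penalty cheap. The prior that results can differ from the intended one.

Anonymous (2026) observed that critic values along trajectories of trained policies form Hankel matrices of low effective rank. To encourage this structure, they proposed Q-Hankeling, which penalizes the residual $q_t-\sum_{i=1}^r c_iq_{t-i}$ and trains $c$ together with the critic. A zero residual forces Hankel rank at most $r$. For nonzero residuals, their Theorem 4.1 bounds the distance to rank $r$ with a conditioning factor that depends on $c$ and on the matrix size. Training does not control that factor.

In this work, we ask: *when the recurrence is learned, what does the penalty do to the critic?* For fixed coefficients, the fitted values are a filtered copy of the targets. Learning the coefficients is then a nonconvex search over filters. We solve this problem up to an error of optimal order, using logarithmic capacity, a notion of size from potential theory.

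**Contributions.** We establish the following results.

(i) *A capacity law.* The optimal filter is nearly the indicator of a set that retains the most target energy under a capacity budget $\lambda^{-1/(2r)}$ (§ 4.2, Theorem 4.2). For decreasing spectra, this gives an explicit rank formula (Corollary 4.3).

(ii) *Longer recurrences switch the penalty off.* On every finite trajectory, the fit changes at most an $O(\sqrt{\log(\lambda r)/r})$ fraction of the target variance. For white targets we find the exact leading constant (§ 4.3, Theorem 4.4).

(iii) *A low-rank signal that no tuning recovers.* We construct a value sequence on which the global minimizer fails for all $\lambda$ and all $r$ (§ 4.4, Theorem 4.5).

(iv) *Weight decay restores rank.* Adding $\tau\|c\|_2^2$ gives asymptotically optimal rank truncation for every bounded spectral density, still without a matrix decomposition (§ 5, Theorem 5.1).

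# 2 RELATED WORK

**Temporal regularization.** Thodoroff et al. (2018) smooth value estimates along trajectories with a prescribed rule, whereas Anonymous (2026) learn the rule. The latter paper analyzes recurrences for the true values of a fixed policy, but not the minimizers of its regularized loss. In statistics, smoothing with an estimated differential operator is a close relative (Heckman & Ramsay, 2000; Poyton et al., 2006). To our knowledge, the joint minimizer has not been characterized at growing order in either setting.

**Prediction error and capacity.** Rosenblatt (1957) showed that the order-$r$ prediction error of a process with spectrum on an arc decays exponentially. Babayan identified the rate for unions of arcs as their capacity; see Babayan et al. (2020, Theorem 3.1). These are the closest earlier results. They fix the process and give an $r$th-root limit. Here the spectrum is chosen by the optimizer, so we need finite-$r$ estimates that are uniform over all unions of arcs. Our tools are classical: capacity bounds for polynomial sublevel sets (Lubinsky, 1997), equal-mass discretization of potentials (Totik, 1994), the positivity argument behind Kolmogorov's weak-type inequality, and a distortion theorem of Pommerenke (1968).

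**Hankel rank and learned filters.** The link between rank and bandwidth goes back to Szegő (Grenander & Szegő, 1958); Iosevich (2026) gives finite-size comparisons. Fazel et al. (2003) use the log-determinant as a rank surrogate, and Ongie & Jacob (2017) minimize such surrogates through reweighted annihilating filters. Harchaoui et al. (2018) obtain denoising guarantees by controlling a norm of a learned filter. Our remedy in § 5 draws on these ideas.

# 3 PRELIMINARIES

**The Q-Hankeling objective.** Fix a replayed trajectory and its regression targets $y_1,\dots,y_T$, such as Bellman targets from a frozen network. We assume that the state–action pairs are distinct and that the critic can interpolate them, so that $q_t=Q_\theta(s_t,a_t)$ ranges over $\mathbb R^T$. We study

$$\mathcal L_T(q,c)=\frac1T\sum_{t=1}^T(q_t-y_t)^2+\frac\lambda T\sum_{t=r+1}^T\Big(q_t-\sum_{i=1}^rc_iq_{t-i}\Big)^2+\tau\|c\|_2^2 .\tag{1}$$

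For $\tau=0$, this is Eq. (19) of Anonymous (2026) with the Huber loss replaced by its quadratic branch, up to the normalization of $\lambda$. Their Appendix C.1 specifies no weight decay on $c$. Accordingly, $\tau=0$ unless stated otherwise.

**Spectra.** Let $\mathbb T$ be the unit circle and $\ell$ its normalized arc length. A real sequence $y$ has *spectrum* $\mu$ if $T^{-1}\sum_{t\le T}y_ty_{t+k}\to\int z^k\,d\mu$ for every $k\ge0$. We assume

$$\mu=b\,\delta_1+f\,\ell,\qquad b\ge0,\qquad 0\le f\le B,\qquad \textstyle\int f\,d\ell>0,\tag{2}$$

where $f(\bar z)=f(z)$. This holds almost surely for a stationary ergodic sequence with squared mean $b$ and nonzero bounded spectral density $f$.

**Bands and capacity.** A *band* is a finite union of closed arcs, possibly degenerate, that is invariant under conjugation. The logarithmic capacity of a compact set $K$ is

$$\operatorname{cap}K=\sup_\omega\ \exp\iint\log|z-\zeta|\,d\omega(z)\,d\omega(\zeta),$$

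where $\omega$ ranges over probability measures on $K$. For $K\subset\mathbb T$,

$$\operatorname{cap}K\ge\sin\big(\pi\ell(K)/2\big),\tag{3}$$

with equality for arcs (Ransford, 1995, Chapter 5). Write $I_\kappa=\{e^{i\theta}:|\theta|\le\pi\kappa\}$. The comb $\{z:z^k\in I_\kappa\}$ has length $\kappa$ and capacity $\sin(\pi\kappa/2)^{1/k}$. A short set can therefore have nearly full capacity.

**Notation.** Put $\psi(x)=x/(1+x)$ and

$$a_c(z)=1-\sum_{i=1}^rc_iz^i,\qquad g_c=\frac1{1+\lambda|a_c|^2},\qquad F(c)=\int(1-g_c)\,d\mu,\qquad \Phi=\inf_{c\in\mathbb R^r}F(c).$$

Thus $1-g_c=\psi(\lambda|a_c|^2)$. The *pass band* of $c$ is $\{g_c\ge\frac12\}$. We write $g_cy$ for the convolution of $y$, extended by zero, with the Fourier coefficients of $g_c$. Finally, $e_1=(1,0,\dots,0)$.

# 4 THE CAPACITY LAW

## 4.1 Filters, bandwidth, and Hankel rank

We compare the energy that must be discarded under a length budget and under a capacity budget:

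$$\mathcal R_f(\kappa)=\inf_{\ell(E)\le\kappa}\int_{\mathbb T\setminus E}f\,d\ell,\qquad\quad \mathcal C_f(\rho)=\inf_{K\text{ band},\ \operatorname{cap}K\le\rho}\ \int_{\mathbb T\setminus K}f\,d\ell .\tag{4}$$

The following standard reduction shows that the critic filters its targets, and that $\mathcal R_f$ is the error of optimal rank truncation.

**Proposition 4.1** (Long trajectories)**.** *Let $y$ satisfy Eq. (2).*

(i) *Fix $r\ge1$, $\lambda>0$, and $\tau\ge0$. Let $(q^T,c^T)$ minimize $\mathcal L_T$ up to $o(1)$. Then $(c^T)$ is bounded, and each limit point $c$ minimizes $F(c)+\tau\|c\|_2^2$. Along the corresponding subsequence, $T^{-1}\sum_{t\le T}(q^T_t-(g_cy)_t)^2\to0$. The sequence $g_cy$ has spectrum $g_c^2\mu$.*

(ii) *Let $0<\kappa\le1$ and $e_{m,n}=(mn)^{-1}\sum_{j>\kappa m}\sigma_j^2$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of the $m\times n$ Hankel matrix $(y_{i+j-1})$. Then*

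$$\lim_{m\to\infty}\lim_{n\to\infty}e_{m,n}=\mathcal R_f(\kappa),\qquad \limsup_{m\to\infty}\ \sup_{n\ge m}e_{m,n}\le\mathcal R_f(\kappa).$$

We therefore call $\ell\{f>0\}$ the *normalized rank*. It is exact for wide matrices of trajectory windows, and an upper bound for square ones. The proof appears in Appendix A.

## 4.2 What the joint minimizer selects

Our main result shows that Q-Hankeling solves the second problem in Eq. (4).

**Theorem 4.2** (Capacity law)**.** *Assume Eq. (2). For any $r\ge1$ and $\lambda>0$, put*

$$\rho=\lambda^{-1/(2r)},\qquad \varepsilon_r=\sqrt{\log(16r)/r}.$$

(i) *The optimal loss satisfies $-\frac14B\varepsilon_r\le\Phi-\mathcal C_f(\rho)\le B\varepsilon_r$.*

(ii) *For every minimizer $c$ of $F$, the pass band $K$ satisfies*

$$\operatorname{cap}K\le\rho,\qquad \int|g_c-\mathbf 1_K|\,d\mu\le\tfrac32B\varepsilon_r,\qquad \mu(\mathbb T\setminus K)\le\mathcal C_f(\rho)+\tfrac52B\varepsilon_r .\tag{5}$$

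*Both parts also hold if the minimization is restricted to $\mathbf 1^\top c=1$.*

Thus the learned filter is nearly an ideal band-pass filter, and its band is nearly optimal for the capacity budget. To leading order, the two hyperparameters act only through $(\log\lambda)/r$. The errors do not depend on $\lambda$, on the mean of the targets, or on any smoothness of $f$.

**Corollary 4.3** (Arcsine law)**.** *Let $\kappa=\frac2\pi\arcsin\min\{1,\lambda^{-1/(2r)}\}$. The pass band has length at most $\kappa$. If $f(e^{i\theta})$ is strictly decreasing on $[0,\pi]$, then*

$$\int|g_c-\mathbf 1_{I_\kappa}|\,d\mu\to0\qquad(r\to\infty),$$

*uniformly over $\lambda$ and over minimizers $c$. If $\kappa$ is held fixed, the rank tail $\mathcal R_{g_c^2f}(u)$ of the fitted values converges to $\int_{I_\kappa\setminus I_u}f\,d\ell$, which is positive exactly when $u<\kappa$.*

Discounted returns of uncorrelated stationary rewards satisfy the hypothesis, since then $f\propto|1-\gamma z|^{-2}$. For such targets, the method becomes a low-pass filter whose cutoff does not depend on the data. It reaches normalized rank $\kappa$ at the weight $\lambda=\sin(\pi\kappa/2)^{-2r}$, which is exponential in the order. Proofs appear in Appendix B.

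## 4.3 Fixed weights

The first part of the next theorem needs neither stationarity nor a long trajectory. Write $\operatorname{Var}(y)=T^{-1}\sum_t(y_t-\bar y)^2$, where $\bar y$ is the sample mean.

**Theorem 4.4** (The penalty vanishes at high order)**.**

(i) *For all $T>r\ge1$, $\lambda\ge1$, and $y\in\mathbb R^T$,*

$$\inf_{q,c}\mathcal L_T(q,c)\le3\sqrt{\frac{\log(32\lambda r)}r}\ \operatorname{Var}(y).\tag{6}$$

(ii) *For $f\equiv1$ and any fixed $\lambda>0$, as $r\to\infty$,*

$$\Phi=(1+o(1))\,\frac1\pi\sqrt{\frac{2\log r}r}.\tag{7}$$

The left side of Eq. (6) bounds the mean squared distance from an optimal fit to its targets. The $m\times n$ Hankel matrices of $q$ and $y$ differ by at most $\sqrt{\min(m,n)}\,\|q-y\|_2$ in Frobenius norm, so they are close as well. The critic evades the penalty by deleting a narrow range of frequencies, after which a long recurrence predicts what remains.

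Since $\mathcal C_f(1)=0$, part (ii) with $\lambda=1$ shows that the order of $\varepsilon_r$ in Theorem 4.2(i) cannot be improved.

## 4.4 A low-rank signal that no tuning recovers

Raising $\lambda$ prevents this evasion, but does not make the penalty sensitive to rank. Let $y=x+\xi$, where $x$ is a centered stationary ergodic signal with unit variance and spectral density $f_x$. Let $\xi$ be i.i.d. uniform signs, independent of $x$. By Proposition 4.1, the limiting mean squared error of the fit is

$$\mathcal E(c)=\int\big[(1-g_c)^2f_x+g_c^2\big]\,d\ell .$$

The raw targets have error $1$, and the estimate $y/2$ has error $\frac12$.

**Theorem 4.5** (Failure for all hyperparameters)**.** *For every $\eta\in(0,1)$ there is a bounded signal $x$ as above, of normalized rank at most $\eta$, with the following property. For all $r\ge1$, all $\lambda>0$, and every minimizer $c$ of $F$,*

$$\mathcal E(c)\ge\tfrac12-\eta .$$

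*For $r\ge r_0(\eta)$, the bound improves to $1-\eta$. Moreover, $x$ is the value sequence of a deterministic discounted Markov reward process with bounded rewards.*

Here $y$ is the Bellman target formed from the exact value function and a noisy reward. The signal is a slowly drifting pattern of period $k$, whose spectrum is a comb. The ideal filter onto that comb has error $\eta$.

The failure comes from learning the coefficients. The *fixed* recurrence $q_t=q_{t-k}$ with $\lambda=1/\eta$ has error at most $\pi^4\eta^2+\sqrt\eta/2$ on the same data. Proofs for §§ 4.3–4.4 appear in Appendix C.

# 5 WEIGHT DECAY ON THE RECURRENCE

The Szegő–Kolmogorov theorem (Grenander & Szegő, 1958) states that, for a finite positive measure $\sigma$ on $\mathbb T$ with absolutely continuous part $w\ell$,

$$\inf\Big\{\int|a|^2\,d\sigma:\ a\text{ a polynomial},\ a(0)=1\Big\}=\exp\int\log w\,d\ell .\tag{8}$$

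Real coefficients suffice when $\sigma$ is symmetric. For fitted values with density $f_q$, the optimized penalty at unbounded order is therefore $\lambda\exp\int\log f_q\,d\ell$. A single spectral gap makes it zero. With $\tau>0$, the identity $\|c\|_2^2=\int|a_c|^2d\ell-1$ gives instead

$$\tau\Big(\exp\int\log\big(1+\lambda f_q/\tau\big)\,d\ell-1\Big).$$

This is an increasing function of the log-determinant rank surrogate. The next theorem identifies the resulting joint minimizers.

**Theorem 5.1** (Weight decay yields rank truncation)**.** *Assume Eq. (2). Fix $\kappa\in(0,1)$ and $L\ge2$, and set*

$$\lambda=e^{(1-\kappa)L},\qquad \tau=Be^{-\kappa L},\qquad d_L=(\log L+6)/L .$$

*For all sufficiently large $r$, every minimizer $c$ of $F(c)+\tau\|c\|_2^2$ has $F(c)\le\mathcal R_f(\kappa)+Bd_L$. Its pass band $K$ satisfies*

$$\max\Big\{\ell(K),\int g_c\,d\ell\Big\}\le\kappa+\frac3L,\qquad\int|g_c-\mathbf 1_K|\,d\mu\le Bd_L,\qquad\mu(\mathbb T\setminus K)\le\mathcal R_f(\kappa)+2Bd_L .\tag{9}$$

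Eq. (9) is Eq. (5) with length in place of capacity. The target rank is set by $\kappa=\log(B/\tau)/\log(\lambda B/\tau)$, and the weights do not grow with the order.

**Corollary 5.2.** *On the data of Theorem 4.5, there are $\lambda,\tau>0$ such that, for all sufficiently large $r$, every minimizer with weight decay has $\mathcal E(c)\le2\eta$.*

Proofs appear in Appendix D.

# 6 CONCLUSION

With freely learned coefficients, a recurrence penalty limits the logarithmic capacity of the critic's spectrum. It needs exponentially large weights to reduce the normalized rank, and it can miss low-rank structure at every weight. Weight decay on the coefficients removes both defects in the limit studied here.

Our analysis concerns interpolating critics, quadratic losses, and frozen targets. It does not address generalization by a network, or returns, so it does not contradict the gains reported by Anonymous (2026). The error terms are loose at their orders $r\le16$, and we do not quantify the order needed in Theorem 5.1. The results also concern global minimizers, which gradient methods may miss. For $\mu=\ell$, Taylor expansion gives $F(c)=\psi(\lambda)+\lambda(1-\lambda)(1+\lambda)^{-3}\|c\|_2^2+O(\|c\|_2^3)$, so $c=0$ is a local minimum when $\lambda<1$. The training dynamics, and an empirical test of coefficient decay, remain open.

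### REPRODUCIBILITY STATEMENT

This paper reports no experiments. Appendices A–D contain all proofs.

# REFERENCES

Anonymous. The low-rank Hankel hypothesis in reinforcement learning. Submitted to *ICLR 2027*, 2026.

N. M. Babayan, M. S. Ginovyan, and M. S. Taqqu. Extensions of Rosenblatt's results on the asymptotic behavior of the prediction error for deterministic stationary sequences. *arXiv:2006.00430*, 2020.

M. Fazel, H. Hindi, and S. P. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. In *American Control Conference*, 2003.

U. Grenander and G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.

Z. Harchaoui, A. Juditsky, A. Nemirovski, and D. Ostrovskii. Adaptive denoising of signals with local shift-invariant structure. *arXiv:1806.04028*, 2018.

N. E. Heckman and J. O. Ramsay. Penalized regression with model-based penalties. *Canadian Journal of Statistics*, 28, 2000.

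J. Iosevich. Fourier geometry and the effective rank of Hankel matrices. *arXiv:2612.35941*, 2026.

D. S. Lubinsky. Small values of polynomials: Cartan, Pólya and others. *Journal of Inequalities and Applications*, 1, 1997.

G. Ongie and M. Jacob. A fast algorithm for convolutional structured low-rank matrix recovery. *IEEE Transactions on Computational Imaging*, 3, 2017.

Ch. Pommerenke. On the logarithmic capacity and conformal mapping. *Duke Mathematical Journal*, 35:321–325, 1968.

A. A. Poyton, M. S. Varziri, K. B. McAuley, P. J. McLellan, and J. O. Ramsay. Parameter estimation in continuous-time dynamic models using principal differential analysis. *Computers & Chemical Engineering*, 30, 2006.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

M. Rosenblatt. Some purely deterministic processes. *Journal of Mathematics and Mechanics*, 6:801–810, 1957.

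P. Thodoroff, A. Durand, J. Pineau, and D. Precup. Temporal regularization for Markov decision process. In *Advances in Neural Information Processing Systems*, 2018.

V. Totik. *Weighted Approximation with Varying Weight*. Springer, 1994.

# A FILTERS AND HANKEL RANK

*Proof of Proposition 4.1. Part (i).* We first allow the residual polynomial $a$ to range over a bounded set of real polynomials of degree at most $r$, without requiring $a(0)=1$. Put $g=1/(1+\lambda|a|^2)$. All estimates in Step 1 are uniform over this set.

*Step 1: minimize over $q$.* The Fourier coefficients of $g$ are $O(|j|^{-3})$. Also $y_t=o(\sqrt t)$, because the averages of $y_t^2$ converge. Hence filtering by $g$ and truncating to $[1,T]$ commute on $y$, up to $o(\sqrt T)$ in Euclidean norm. The measures $\mu_T=T^{-1}|\sum_{t\le T}y_tz^t|^2\ell$ converge weakly to $\mu$, since their Fourier coefficients converge. Thus $gy$ has spectrum $g^2\mu$.

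Let $D_a$ be the $(T-r)\times T$ residual matrix. The optimal $q$ solves $(I+\lambda D_a^\top D_a)q=y$. The restriction of $gy$ to $[1,T]$ solves the same equations except in the first and last $r$ coordinates, where the defect is $o(\sqrt T)$. The inverse matrix is a contraction, so the two vectors differ by $o(\sqrt T)$. The first two terms of Eq. (1) therefore have minimum

$$T^{-1}\langle y,y-q\rangle=\int(1-g)\,d\mu_T+o(1)=\int(1-g)\,d\mu+o(1).\tag{10}$$

The last step is uniform because the functions $g$ are equicontinuous.

*Step 2: bound the coefficients.* This is immediate if $\tau>0$. Let $\tau=0$, and suppose $\|c^T\|_2\to\infty$ along a subsequence. We may assume $a_{c^T}/\|c^T\|_2\to a_\infty\ne0$. Scaling the polynomial down decreases the loss. By Eq. (10), the lower limit of the loss is thus at least $\int\psi(\lambda M^2|a_\infty|^2)f\,d\ell$ for every $M$, and hence at least $\int f\,d\ell$. But $F(e_1)<\int f\,d\ell$, which contradicts near-optimality.

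Eq. (10) now shows that every limit point is a minimizer. Finally, the excess of $\mathcal L_T(q,c)$ over its minimum in $q$ is at least $T^{-1}$ times the squared distance from $q$ to the optimizer. This gives the claim about $q^T$.

*Part (ii).* For fixed $m$, the Hankel matrix $H$ satisfies $n^{-1}HH^\top\to\Sigma_m$, the Toeplitz matrix of $\mu$. This is a rank-one perturbation of the Toeplitz matrix of $f$. By Szegő's distribution theorem (Grenander & Szegő, 1958), the eigenvalues of the latter lie in $[0,B]$, and their empirical law converges to the law of $f$ under $\ell$. Interlacing gives the first limit.

For the second, cut the rows into blocks of $k$ and discard the fewer than $k$ leftover rows, whose energy is $O(kn)$. Every block starts before time $n$. Its Gram matrix divided by $n$ therefore tends to $\Sigma_k$, uniformly over blocks. Truncating each block to rank $\lfloor\kappa k\rfloor$ gives total rank at most $\kappa m$. Let $m\to\infty$ and then $k\to\infty$. □

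# B CAPACITY AND OPTIMAL FILTERS

We use the following classical facts. The first three are in Ransford (1995, Chapters 3–5). In (P2) and (P3), $K$ is a nonempty band without isolated points.

- **(P1)** A monic polynomial of degree $r$ has supremum norm at least $(\operatorname{cap}E)^r$ on any nonempty compact set $E$.
- **(P2)** The equilibrium measure $\omega$ of $K$ is symmetric and has no atoms. Its potential $p(z)=\int\log|z-\zeta|\,d\omega(\zeta)$ is continuous on $\mathbb C$, and $p\ge\log\operatorname{cap}K$ with equality on $K$. It is the harmonic measure at infinity of the complement of $K$. Comparison with the exterior of the disk gives $\omega(E)\ge\ell(E)$ for Borel $E\subset K$.
- **(P3)** (Bernstein–Walsh.) A polynomial of degree at most $r$ with $|a|\le M$ on $K$ satisfies $|a|\le Me^{r(p-\log\operatorname{cap}K)}$ everywhere.
- **(P4)** (Pommerenke, 1968.) Let $\varphi$ be a univalent self-map of the unit disk, continuous on its closure, with $\varphi(0)=0$. If $E\subset\mathbb T$ is closed and $\varphi(E)\subset\mathbb T$, then $\operatorname{cap}E\le|\varphi'(0)|^{1/2}\operatorname{cap}\varphi(E)$.

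Let $D$ be a real $2\pi$-periodic function of bounded variation and mean zero, with Poisson integral $P[D]$. For $|z|<1$, integration by parts over a period gives

$$\operatorname{Im}\int\log(1-ze^{-i\theta})\,dD(\theta)=-\frac12\int D(\theta)\operatorname{Re}\frac{1+ze^{-i\theta}}{1-ze^{-i\theta}}\,d\theta=-\pi P[D](z).\tag{11}$$

For $K$ as in (P2), define

$$N(\theta)=\omega\{e^{iu}:0\le u\le\theta\},\qquad\Lambda(z)=\int\log(1-z\bar\zeta)\,d\omega(\zeta).$$

Then $\operatorname{Re}\Lambda=p$. The function $N(\theta)-\theta/2\pi$ extends to a continuous, odd, periodic function. By Eq. (11), $\Lambda$ extends continuously to the closed disk, with

$$\operatorname{Im}\Lambda(e^{i\theta})=\theta/2-\pi N(\theta),\qquad0\le\theta\le2\pi.\tag{12}$$

**Lemma B.1** (Shrinking a band)**.** *For $\rho>0$ and $u\ge0$,*

$$\mathcal C_f(\rho e^{-u})\le\mathcal C_f(\rho)+\tfrac2\pi B\sqrt{2u}.$$

*Proof.* Put $\epsilon=\frac2\pi\sqrt{2u}$. Since $\mathcal C_f\le B$, we may assume $\epsilon<1$. Let $K$ be a band with $\operatorname{cap}K\le\rho$. It suffices to find a band $K'\subset K$ with $\ell(K\setminus K')\le\epsilon$ and $\operatorname{cap}K'\le\rho e^{-u}$. We may discard isolated points and assume that $K$ is nonempty. Set

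$$K'=\{e^{i\theta}\in K:\ 0\le\theta\le2\pi,\ |N(\theta)-\tfrac12|\ge\epsilon/2\}.$$

This is a band, and $\ell(K\setminus K')\le\omega(K\setminus K')=\epsilon$ by (P2).

Consider $\varphi(z)=(\operatorname{cap}K)^2ze^{-2\Lambda(z)}$. The function

$$\frac{z\varphi'(z)}{\varphi(z)}=\int\frac{1+z\bar\zeta}{1-z\bar\zeta}\,d\omega(\zeta)$$

has positive real part, so $\varphi$ is starlike and hence univalent. By (P2), $|\varphi(z)|\le|z|$. By (P2) and Eq. (12), $\varphi(e^{i\theta})=e^{2\pi iN(\theta)}$ on $K$. Thus $\varphi(K')\subset I_{1-\epsilon}$, and (P4) gives

$$\operatorname{cap}K'\le\operatorname{cap}K\cdot\cos(\pi\epsilon/2)\le\rho e^{-\pi^2\epsilon^2/8}=\rho e^{-u}.\qquad\square$$

**Lemma B.2** (A recurrence for any band)**.** *Let $s>0$, and let $K$ be a band with $\lambda(\operatorname{cap}K)^{2r}\le s^2$. There is $c\in\mathbb R^r$ with $\mathbf 1^\top c=1$ and $\int_K(1-g_c)\,d\ell\le2s$.*

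*Proof.* Discard isolated points. If nothing remains, take $c=e_1$. Otherwise choose $0=\theta_0<\dots<\theta_r=2\pi$ with $N(\theta_j)=j/r$ and $\theta_{r-j}=2\pi-\theta_j$. Define

$$a_c(z)=\prod_{j=0}^{r-1}(1-ze^{-i\theta_j}),\qquad U=a_ce^{-r\Lambda}.$$

The coefficients are real, and $a_c(1)=0$ means $\mathbf 1^\top c=1$.

Let $D(\theta)=j+\frac12-rN(\theta)$ on $[\theta_j,\theta_{j+1})$, extended periodically. This function is odd away from its jumps, and $|D|\le\frac12$. On the circle, $dD=\sum_{j<r}\delta_{\theta_j}-r\omega$. Eq. (11) gives $|\arg U|\le\pi/2$ in the disk. Thus $U$ is continuous on the closed disk, with $\operatorname{Re}U\ge0$ and $U(0)=1$.

For $\operatorname{Re}w\ge0$, the number

$$\operatorname{Re}\frac w{1+w}=\frac{|w|^2+\operatorname{Re}w}{1+|w|^2+2\operatorname{Re}w}$$

lies between $\psi(|w|^2)$ and $\frac12$, so it is at least $\frac12\psi(|w|^2)$. On $K$ we have $\lambda|a_c|^2=\lambda(\operatorname{cap}K)^{2r}|U|^2\le|sU|^2$. The mean value property now gives

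$$\int_K(1-g_c)\,d\ell\le2\operatorname{Re}\int_{\mathbb T}\frac{sU}{1+sU}\,d\ell=\frac{2s}{1+s}\le2s.\qquad\square$$

For fixed $c$, let $K_t=\{\lambda|a_c|^2\le t\}$ and $\Delta(t)=\mu(\mathbb T\setminus K_t)$. Each $K_t$ is a band, and $K_1$ is the pass band. Let $d\nu=(1+t)^{-2}dt$ on $(0,\infty)$. This probability measure has median $1$, and $\int\log_+t\,d\nu=\log2$. We have

$$g_c=\int\mathbf 1_{K_t}\,d\nu(t),\qquad F(c)=\int\Delta\,d\nu.\tag{13}$$

**Lemma B.3** (Nearly optimal filters are nearly ideal)**.** *Suppose that $F(c)\le A+\eta_+$ and $\int_1^\infty\Delta\,d\nu\ge A/2-\eta_-$. Then*

$$\int|g_c-\mathbf 1_{K_1}|\,d\mu\le\eta_++2\eta_-,\qquad\Delta(1)\le A+2\eta_++2\eta_- .$$

*Proof.* The sets $K_t$ are nested and $\nu$ has median $1$. Hence

$$\int|g_c-\mathbf 1_{K_1}|\,d\mu=\int|\Delta(t)-\Delta(1)|\,d\nu=F(c)-2\int_1^\infty\Delta\,d\nu .$$

Also $\frac12\Delta(1)\le\int_0^1\Delta\,d\nu=F(c)-\int_1^\infty\Delta\,d\nu$. Substitute the hypotheses. □

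*Proof of Theorem 4.2. Step 1: lower bound.* Fix any $c$. On $\mathbb T$, $|a_c|$ is the modulus of the monic polynomial $z^r-\sum_ic_iz^{r-i}$. By (P1), $\operatorname{cap}K_t\le\rho t^{1/(2r)}$. Lemma B.1 and monotonicity of $\mathcal C_f$ yield

$$\Delta(t)\ge\mathcal C_f\big(\rho t^{1/(2r)}\big)\ge\mathcal C_f(\rho)-\frac{2B}\pi\sqrt{\frac{\log_+t}r}.\tag{14}$$

By Cauchy–Schwarz, $\int\sqrt{\log_+t}\,d\nu\le\sqrt{(\log2)/2}$. The subtracted term thus has integral at most $0.38B/\sqrt r\le B\varepsilon_r/4$. Eq. (13) gives the lower bound.

*Step 2: upper bound.* Put $s=1/(4\sqrt r)$. For any band $K$ with $\operatorname{cap}K\le\rho s^{1/r}$, Lemma B.2 gives $c$ with $F(c)\le\int_{\mathbb T\setminus K}f\,d\ell+2Bs$. The atom contributes nothing because $a_c(1)=0$. Take the infimum over $K$ and apply Lemma B.1 with $u=\log(16r)/(2r)$:

$$\Phi\le\mathcal C_f(\rho)+\frac2\pi B\varepsilon_r+\frac B{2\sqrt r}\le\mathcal C_f(\rho)+B\varepsilon_r .$$

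*Step 3: minimizers.* Step 1 gives $\operatorname{cap}K_1\le\rho$. By Eq. (14) and Step 2, Lemma B.3 applies with $A=\mathcal C_f(\rho)$, $\eta_+=B\varepsilon_r$, and $\eta_-=B\varepsilon_r/4$. This proves Eq. (5). The coefficients in Step 2 satisfy $\mathbf 1^\top c=1$, so the restricted version follows too. □

*Proof of Corollary 4.3.* Eqs. (3) and (5) give $\ell(K)\le\kappa$. Put $I=I_\kappa$, $f_0=f(e^{i\pi\kappa})$, and $\eta=\frac52B\varepsilon_r$. Since $\operatorname{cap}I\le\rho$, Eq. (5) gives $\int_Kf\,d\ell\ge\int_If\,d\ell-\eta$. By monotonicity of $f$,

$$\int_{K\triangle I}|f-f_0|\,d\ell=\int_If\,d\ell-\int_Kf\,d\ell-f_0\big(\kappa-\ell(K)\big)\le\eta .$$

Hence $\ell(K\triangle I)\le\sqrt\eta+\sup_v\ell\{|f-v|<\sqrt\eta\}$. This tends to zero independently of $\lambda$, because the law of $f$ has no atoms. If $1\notin K$, then $b+\mathcal C_f(\rho)\le\mu(\mathbb T\setminus K)$, so $b\le\eta$. Thus $\mu(K\triangle I)\to0$, and Eq. (5) gives the first limit. The second follows from $|\mathcal R_{f_1}-\mathcal R_{f_2}|\le\int|f_1-f_2|\,d\ell$ with $f_1=g_c^2f$ and $f_2=\mathbf 1_If$. □

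# C FIXED WEIGHTS AND COMB SPECTRA

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k\ge1$. For $0<\beta<\pi$, put $v=\cos(\beta/2)$ and

$$P_{k,\beta}(z)=2v^kz^{k/2}\,\mathsf T_k\!\left(\frac{z^{1/2}+z^{-1/2}}{2v}\right).$$

This is a real polynomial of degree $k$ with $P_{k,\beta}(0)=1$. Outside $I_{\beta/\pi}$ on the circle, the argument of $\mathsf T_k$ lies in $[-1,1]$. There $|P_{k,\beta}|\le2v^k\le2e^{-k\beta^2/8}$.

*Proof of Theorem 4.4. Part (i).* The choice $q\equiv\bar y$, $c=e_1$ has loss $\operatorname{Var}(y)$, which settles $r\le2$. For $r\ge3$, set

$$k=\lfloor(r-1)/2\rfloor\in[r/4,r/2],\qquad\beta=\sqrt{2\log(64\lambda k)/k}.$$

Then $2\beta/\pi+1/k\le3\sqrt{\log(32\lambda r)/r}$. It suffices to achieve loss $(2\beta/\pi+1/k)\operatorname{Var}(y)$, and we may assume $\beta<\pi$.

Draw $\phi$ uniformly from $[0,2\pi)$ and take

$$a_c(z)=(1-z)P_{k,\beta}(ze^{i\phi})P_{k,\beta}(ze^{-i\phi}).$$

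This polynomial is real and has degree at most $r$. Outside two rotated copies of $I_{\beta/\pi}$, we have $\lambda|a_c|^2\le64\lambda e^{-k\beta^2/2}=1/k$. Hence $\mathbb E[1-g_c(z)]\le2\beta/\pi+1/k$ for each $z\in\mathbb T$.

Extend $y-\bar y$ by zero outside $[1,T]$, and let $q=\bar y+g_c(y-\bar y)$. Constants have zero residual. Extending both sums in Eq. (1) to $\mathbb Z$ and using Parseval's identity gives

$$\mathcal L_T(q,c)\le\int\big[(1-g_c)^2+\lambda|a_c|^2g_c^2\big]\,d\tilde\mu=\int(1-g_c)\,d\tilde\mu .$$

Here $\tilde\mu=T^{-1}|\sum_{t\le T}(y_t-\bar y)z^t|^2\ell$ has mass $\operatorname{Var}(y)$. Average over $\phi$.

*Part (ii).* Take $a_c=(1-z)P_{r-1,\beta}$ with $\beta=\sqrt{2\log r/(r-1)}$. Then $\Phi\le\beta/\pi+16\lambda/\sqrt r$, which is the required upper bound.

For the lower bound, let $c$ be a minimizer, put $X=\lambda|a_c|^2$, and fix $t>0$. Markov's inequality gives $\ell\{X>t\}\le d:=(1+1/t)\Phi$, and $d\to0$. Let $K$ be $\{X\le t\}$ without its isolated points, and let $p$ be its equilibrium potential. By Eq. (3), $\operatorname{cap}K\ge\cos(\pi d/2)$. By (P2) and (P3),

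$$\log X\le\log\min\{X,t\}+2r(p-\log\operatorname{cap}K).$$

Integrate against $\ell$. We have $\int p\,d\ell=0$, and $\int\log X\,d\ell\ge\log\lambda$ because $a_c(0)=1$. Also $\min\{X,t\}\le(1+t)\psi(X)$. Concavity of the logarithm gives

$$\log\frac\lambda{(1+t)\Phi}\le-2r\log\cos\frac{\pi d}2=(1+o(1))\frac{\pi^2}4\Big(1+\frac1t\Big)^2r\Phi^2 .$$

By the upper bound, the left side is at least $(\frac12-o(1))\log r$. Let $r\to\infty$ and then $t\to\infty$. □

*Proof of Theorem 4.5. Step 1: construction.* Choose a smooth symmetric function $h\ge0$ supported in $I_\eta$, with $\int h^2d\ell=1$. Put $W=\max h^2$ and $\delta=\eta/11$. Choose $r_0$ with $(W+1)\varepsilon_{r_0}\le\delta$, and then an integer $k\ge2r_0/\delta$. Let

$$x_t=\sum_{j\in\mathbb Z}\hat h_j\,\zeta_{t-kj},$$

where $\hat h_j$ are the Fourier coefficients of $h$ and $\zeta$ is an i.i.d. sequence of uniform signs. Then $x$ is bounded, stationary, and ergodic. Its density $f_x(z)=h(z^k)^2\le W$ is supported on a comb of length $\eta$.

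Take the shifted sequence $\zeta$ as the state at time $t$, with reward $x_t-\gamma x_{t+1}$. The discounted sum telescopes to $x_t$, so $x$ is a value sequence.

*Step 2: small orders.* The measures $f_x\ell$ and $\ell$ both give mass $1/k$ to each arc of length $1/k$. Hence $|\int G(f_x-1)\,d\ell|\le V/k$ for any function $G$ of total variation $V$ on $\mathbb T$. The trigonometric polynomial $|a_c|^2$ has at most $2r$ monotone pieces, so $1-g_c$ and $(1-g_c)^2$ have variation at most $2r$. For $r\le r_0$ and all $c$ and $\lambda$, it follows that

$$\Big|\int(1-g_c)^j(f_x-1)\,d\ell\Big|\le\delta,\qquad j=1,2.\tag{15}$$

Thus $\mathcal E(c)\ge\int[(1-g_c)^2+g_c^2]\,d\ell-\delta\ge\frac12-\delta$.

*Step 3: capacity does not distinguish signal from noise.* Let $\rho>0$ and $\kappa=\frac2\pi\arcsin\min\{1,\rho\}$. By Eq. (3), the constant density has $\mathcal C_1(\rho)=1-\kappa$. Apply Theorem 4.2(i) at order $r_0$ and weight $\rho^{-2r_0}$ to the densities $f_x$ and $1$. Their optimal losses differ by at most $\delta$, by Eq. (15). Hence

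$$\mathcal C_{f_x}(\rho)\ge1-\kappa-2\delta .\tag{16}$$

Testing with $I_\kappa$, whose indicator has variation at most $2$, gives

$$\mathcal C_{f_x+1}(\rho)\le2(1-\kappa)+\delta .\tag{17}$$

*Step 4: large orders.* Let $r\ge r_0$ and $\rho=\lambda^{-1/(2r)}$. The targets have density $f_x+1\le W+1$, and $(W+1)\varepsilon_r\le\delta$. Let $K$ be the pass band of a minimizer, and put

$$S=\int_{\mathbb T\setminus K}f_x\,d\ell,\qquad S'=\ell(\mathbb T\setminus K).$$

Eqs. (5), (16), and (17) give $S\ge1-\kappa-2\delta$ and $S+S'\le2(1-\kappa)+\frac72\delta$. The ideal filter $\mathbf 1_K$ therefore has error

$$S+1-S'=1+2S-(S+S')\ge1-\tfrac{15}2\delta .$$

Replacing $\mathbf 1_K$ by $g_c$ changes the error by at most $2\int|g_c-\mathbf 1_K|(f_x+1)\,d\ell\le3\delta$. Thus $\mathcal E(c)\ge1-11\delta=1-\eta$. □

**The fixed recurrence.** For $a_c=1-z^k$, we have $1-g_c\le\lambda\pi^2\eta^2$ on the comb, and $\int g_c^2\,d\ell\le\int g_c\,d\ell=(1+4\lambda)^{-1/2}$. Setting $\lambda=1/\eta$ gives the bound in § 4.4.

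# D WEIGHT DECAY

*Proof of Theorem 5.1.* Write $F_\tau(c)=F(c)+\tau\|c\|_2^2$. The function $\mathcal R_f$ is nonincreasing and $B$-Lipschitz on $[0,\infty)$.

*Step 1: the sublevel sets are short.* A minimizer satisfies $\tau\|c\|_2^2\le F_\tau(e_1)\le B+\tau$, so $\int|a_c|^2d\ell\le3e^{\kappa L}$. Fix $t>0$. Let $w$ equal $\lambda/\max\{1,t\}$ on $K_t$ and $e^{-\kappa L}$ elsewhere. Then $\int|a_c|^2w\,d\ell\le4$, and Eq. (8) gives

$$\log4\ge\int\log w\,d\ell=(\ell(K_t)-\kappa)L-\ell(K_t)\log_+t .$$

Therefore

$$\ell(K_t)\le\kappa+\frac{\log4+\log_+t}L .\tag{18}$$

Setting $t=1$ bounds $\ell(K)$, and integrating against $\nu$ bounds $\int g_c\,d\ell$. Since $\log8<3$, this proves the first inequality in Eq. (9).

*Step 2: the optimal loss is small.* Let $\kappa'=\max\{0,\kappa-(\log L)/L\}$. Choose a symmetric measurable set $E$ of length $\kappa'$ that attains $\mathcal R_f(\kappa')$. Since $\psi(x)\le\min\{1,x\}$, every $c$ satisfies

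$$F_\tau(c)\le\mathcal R_f(\kappa')+\int|a_c|^2d\sigma-\tau,\qquad\sigma=\lambda b\,\delta_1+(\lambda B\mathbf 1_E+\tau)\ell .$$

By Eq. (8), the infimum over $c$ of $\int|a_c|^2d\sigma-\tau$ decreases to $\tau(1+e^L)^{\kappa'}-\tau$ as $r\to\infty$. This is zero if $\kappa'=0$, and otherwise at most $2Be^{(\kappa'-\kappa)L}=2B/L$. For large $r$, every minimizer thus has

$$F(c)\le\mathcal R_f(\kappa)+B(\log L+3)/L .$$

*Step 3: the filter is nearly ideal.* Put $A=\mathcal R_f(\kappa)-B(\log4)/L$. Eq. (18) gives $\Delta(t)\ge A-B(\log_+t)/L$. Apply Lemma B.3 with

$$\eta_+=B(\log L+3+\log4)/L,\qquad\eta_-=B(\log2)/L .$$

Since $3+2\log4<6$, the remaining inequalities in Eq. (9) follow. □

*Proof of Corollary 5.2.* Apply Theorem 5.1 with $f=f_x+1$, $B=W+1$, and $\kappa=\eta$. Keeping the comb shows that $\mathcal R_f(\eta)\le1-\eta$. Since $0\le g_c\le1$,

$$\mathcal E(c)\le\int\big[(1-g_c)f_x+g_c\big]\,d\ell=F(c)-1+2\int g_c\,d\ell\le\eta+Bd_L+\frac6L .$$

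Choose $L$ so that the last two terms sum to at most $\eta$. □
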